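# Projection-based Inference for Almost All Sign Patterns in High-dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the design covariance is unknown, uniformly valid root-$n$ confidence intervals for a coefficient of an $s$-sparse linear model require $s=O(\sqrt n/\log p)$ in general. We show that this barrier is caused by a vanishing fraction of the sign patterns of the coefficients. For every support, every choice of magnitudes and every well-conditioned covariance, a polynomial-time projection-based estimator is asymptotically normal for almost all sign patterns as soon as $s=o(n/\log^2p)$. Exact sparsity is not needed. We also prove that the minimax length of an interval that may fail on a fraction $\delta$ of the sign patterns is of order
$$n^{-1/2}+\frac{\log p}{n}\sqrt{s\min\{s,\log(1/\delta)\}}$$
when $p\ge s^{2+\nu}$, so the threshold $n/\log^2p$ is sharp. The main tool is a dimension-free concentration inequality for the error of a convex sparse estimator as a function of the signs.

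*Key words and phrases:* Concentration of measure, confidence interval, debiased Lasso, minimax rate, weak signals.

## 1 Introduction

The debiased Lasso of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) is asymptotically normal when the number $s$ of nonzero coefficients is $o(\sqrt n/\log p)$. Consistent estimation needs only $s=o(n/\log p)$. Cai and Guo (2017) showed that this gap cannot be closed in the worst case. With unknown design covariance $\mathbf\Sigma$ and $s\le p^\gamma$, $\gamma<1/2$, honest intervals have length at least of order $n^{-1/2}+s\log p/n$. See Xie and Huang (2026) for general linear functionals.

Two kinds of extra structure are known to help. The first concerns the design. For Gaussian designs with known $\mathbf\Sigma$ or a sufficiently sparse precision matrix, much larger $s$ is allowed (Javanmard and Montanari (2018); Bellec and Zhang (2022)). The second concerns signal strength. Yi and Zhang (2022) split the bias into parts due to strong and weak signals, and choose the projection direction to suppress the first part. Li (2020) removes that part by the bootstrap. In both papers, the number of signals of size about $\sqrt{\log p/n}$ must still be $o(\sqrt n/\log p)$.

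The restriction arises because the contributions of the weak signals to the bias are added in absolute value. We ask how often they actually add up. We let an adversary choose $\mathbf\Sigma$, the support and all the magnitudes, and we count the sign patterns for which inference fails. There are two main findings.

1. Root-$n$ inference is valid for almost all sign patterns if $\sum_j\min(\beta_j^2/\sigma^2,\log p/n)=o(1/\log p)$, and in particular if $s=o(n/\log^2p)$ (Theorem 2). No sparsity of $\mathbf\Sigma^{-1}$, irrepresentable condition or gap between strong and weak signals is assumed.
2. The trade-off between interval length and the fraction of exceptional sign patterns is determined up to constants (Theorem 3). The rate of Cai and Guo (2017) is one endpoint. The other shows that no method can go beyond the order $n/\log^2p$.

Random signs are a classical device in sparse recovery (Candès and Romberg (2007); Tropp (2008); Candès and Plan (2009)). There, Hoeffding's inequality is applied to a dual certificate that is linear in the signs, and incoherence is combined with a random support or random sampling. In our setting the selected model changes with the signs, so the estimation error is neither linear nor convex in them. Lipschitz continuity alone gives only $s=o\{(n/\log^2p)^{2/3}\}$ (Proposition 1). To reach the sharp threshold, we round the corner of soft thresholding and prove that the matrix of responses to single sign flips has a bounded norm (Lemma 4).

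Section 2 defines the estimator. Section 3 studies its distribution, and Section 4 gives the minimax result. Proofs are gathered in Section 5.

We write $\|x\|$ for the Euclidean norm and $\|x\|_{(k)}$ for the Euclidean norm of the $k$ entries of $x$ that are largest in absolute value. Thus $\|x\|_{(s)}\le\sqrt s\|x\|_\infty$, and $\|x\|_{(k)}^2\le(k/s)\|x\|_{(s)}^2$ for $k\ge s$. The entrywise product is $x\circ y$. Throughout, $s\geq1$ is an integer and $p\ge3$. Positive constants $c,C$ may change between lines and depend only on the constants in the assumptions.

## 2 Projection-based estimator

Consider the model
$$Y=\mathbf X\beta+\epsilon,\qquad \beta=\xi\circ b,\tag{2.1}$$
where $\mathbf X\in\mathbb R^{n\times p}$ has columns $X_j$. The magnitudes $b\in[0,\infty)^p$ are arbitrary and unknown. To count sign patterns, we take $\xi$ uniform on $\{-1,1\}^p$ and independent of $(\mathbf X,\epsilon)$. Put $\mathbf G=\mathbf X^\top\mathbf X/n$ and $\|x\|_{\mathbf G}^2=x^\top\mathbf Gx$.

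The initial estimator is
$$\hat\beta\in\operatorname*{argmin}_{x\in\mathbb R^p}\Big\{\frac{\|Y-\mathbf Xx\|^2}{2n}+\sum_{j=1}^p\rho(x_j)\Big\},\qquad \rho(t)=\lambda\int_0^{|t|}\Big\{2-\big(1-\sqrt{r/\lambda}\big)_+^2\Big\}dr.\tag{2.2}$$
The penalty is convex, and its slope increases from $\lambda$ to $2\lambda$. Its proximal map $\eta$ is odd, and for $z\ge0$ it equals
$$\eta(z)=\begin{cases}0,&z\le\lambda,\\ (z-\lambda)^2/(4\lambda),&\lambda\le z\le3\lambda,\\ z-2\lambda,&z\ge3\lambda.\end{cases}$$
Hence (2.2) can be solved by the same proximal algorithms as the Lasso. The important difference is that $\eta'$ is Lipschitz, with constant $1/(2\lambda)$.

Let $\theta=a^\top\beta$ for a given unit vector $a$. For a direction $v\in\mathbb R^n$ depending only on $\mathbf X$, define
$$\tilde\theta(v)=a^\top\hat\beta+\frac{v^\top(Y-\mathbf X\hat\beta)}{n},\qquad \hat\sigma^2=\frac{\|Y-\mathbf X\hat\beta\|^2}{n},\qquad T(v)=\frac{n\{\tilde\theta(v)-\theta\}}{\hat\sigma\|v\|}.\tag{2.3}$$
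Then
$$\tilde\theta(v)-\theta=\frac{v^\top\epsilon}{n}+R(v),\qquad R(v)=\big(a-n^{-1}\mathbf X^\top v\big)^\top(\hat\beta-\beta).\tag{2.4}$$
We use the direction of Javanmard and Montanari (2014), normalized in the spirit of Cai, Cai and Guo (2021):
$$\hat v=\operatorname*{argmin}_v\Big\{\|v\|^2:\ \|a-n^{-1}\mathbf X^\top v\|_\infty\le A\sqrt{\log p/n},\ \ v^\top\mathbf Xa=n\Big\}.\tag{2.5}$$
Here $A$ is a sufficiently large constant. If (2.5) is infeasible, $\hat v$ is any fixed nonzero vector.

## 3 Asymptotic theory

### 3.1 Concentration of the initial estimator

In this subsection $\mathbf X$ is deterministic, so $b$ may be chosen with full knowledge of the design.

**Assumption 1.** For some $M\ge1$ and some integer $m\le p$, we have $M^{-1}\|x\|^2\le\|x\|_{\mathbf G}^2\le M\|x\|^2$ whenever $\|x\|_0\le m$.

**Assumption 2.** The error $\epsilon\sim N(0,\sigma^2\mathbf I)$ is independent of $\mathbf X$, and $\lambda=A_0\sigma\sqrt{\log p/n}$, where $A_0$ is bounded and $A_0\ge8\sqrt M$.

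Let $\mathcal E=\{e\in\mathbb R^n:\|\mathbf X^\top e\|_\infty\le n\lambda/4\}$. A union bound gives $\mathbb P(\epsilon\notin\mathcal E)\le2/p$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $M$, with the following properties.*

1. *If $\|b\|_0\le s$ and $m\ge Cs$, then for every $u\in\mathbb R^p$ and $t>0$,*
$$\mathbb P\big(|u^\top(\hat\beta-\beta)|>Ct\lambda\|u\|_{(s)},\ \epsilon\in\mathcal E\big)\le4e^{-t^2}.$$
*Moreover, $\|\hat\beta-\beta\|_{\mathbf G}^2\le Cs\lambda^2$ when $\epsilon\in\mathcal E$.*
2. *If $\sum_j\min(b_j^2/\lambda^2,1)\le s$ and $m\ge Cs\log p$, there is an event $\mathcal F$ with $\mathbb P(\mathcal F)\ge1-3/p$ such that, for every $u\in\mathbb R^p$,*
$$E\big[\{u^\top(\hat\beta-\beta)\}^2\mathbf 1_{\mathcal F}\big]\le C\lambda^2\|u\|_{(s)}^2,\qquad E\big[\|\hat\beta-\beta\|_{\mathbf G}^2\mathbf 1_{\mathcal F}\big]\le Cs\lambda^2.$$

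Hölder's inequality bounds $|u^\top(\hat\beta-\beta)|$ by a multiple of $s\lambda\|u\|_\infty$. Theorem 1 replaces $s$ by $\sqrt s$. Taking $u=e_1,\ldots,e_p$ in part 1 also gives $\|\hat\beta-\beta\|_\infty=O_p(\lambda\sqrt{\log p})$ as $p\to\infty$, with no incoherence condition. The constant obtained in the proof is exponential in a power of $M$.

### 3.2 Asymptotic normality

**Assumption 3.** We have $p\ge n$. The rows of $\mathbf X$ are i.i.d. and centered, with bounded sub-gaussian norm. Their covariance $\mathbf\Sigma$ has eigenvalues in $[M_0^{-1},M_0]$ for a constant $M_0>1$.

Under Assumption 3, we take $M=2M_0$ in Assumption 2. All parameters may vary with $n$.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold, $\log^2p=o(n)$, and*
$$\sum_{j=1}^p\min\Big(\frac{b_j^2}{\sigma^2},\frac{\log p}{n}\Big)=o\Big(\frac1{\log p}\Big).\tag{3.1}$$
*For every unit vector $a$, there are sets $\Xi_n\subset\{-1,1\}^p$ with $|\Xi_n|/2^p\to1$ such that*
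$$\sup_{\xi\in\Xi_n}\ \sup_{x\in\mathbb R}\big|\mathbb P\{T(\hat v)\le x\mid\xi\}-\Phi(x)\big|\to0,$$
*where $\Phi$ is the standard normal distribution function. Moreover, $n^{-1}\|\hat v\|^2\le a^\top\mathbf\Sigma^{-1}a+o_p(1)$.*

Condition (3.1) holds if $\|b\|_0=o(n/\log^2p)$. When $p$ is polynomial in $n$, it also holds if $\|b\|_q=O(\sigma)$ for any fixed $0<q<2$. The interval $\tilde\theta(\hat v)\pm z_{1-\alpha/2}\hat\sigma\|\hat v\|/n$ uses neither the sparsity level nor sample splitting.

The next result concerns the surrogate set that Yi and Zhang (2022) use to identify the strong signals. Their proof of its consistency rests on the Hölder bound, which needs $s=o(\sqrt n/\log p)$. Let $\hat v_j$ and $\tilde\beta_j$ be the direction and the estimator for $a=e_j$, and put
$$\mathcal A(\tau)=\big\{j:\ n|\tilde\beta_j|>\hat\sigma\|\hat v_j\|\sqrt{\tau\log p}\big\}.$$

**Corollary 1.** *Suppose Assumptions 2 and 3 hold and $\|b\|_0\le s=o(n/\log^2p)$. For each $\tau>2$, there are constants $0<d_0<d_1$ such that, with probability tending to one,*
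$$\{j:b_j\ge d_1\sigma\sqrt{\log p/n}\}\subset\mathcal A(\tau)\subset\{j:b_j>d_0\sigma\sqrt{\log p/n}\}.$$

An experimenter who controls the design can supply the random signs, and then no coefficient vector is exceptional. Krahmer and Ward (2011) used the same randomization to obtain Johnson–Lindenstrauss embeddings from restricted isometries.

**Corollary 2.** *Let $\mathbf W$ be a deterministic matrix with columns of norm $\sqrt n$ that satisfies Assumption 1 with $m\ge Cs$. Put $\mu=\max_{j\ne l}|W_j^\top W_l|/n$ and $\mathbf X=\mathbf W\operatorname{diag}(\xi)$. Let $Y=\mathbf X\beta+\epsilon$ for any nonrandom $\beta$ with $\|\beta\|_0\le s$. If Assumption 2 holds, $p\to\infty$ and $(\mu^2+n^{-1})s\log p\to0$, then for $a=e_j$ we have $T(X_j)\to N(0,1)$ in distribution.*

For the ordinary Lasso we obtain a weaker result, which still passes the square-root barrier.

**Proposition 1.** *Replace $\rho(t)$ by $\lambda|t|$. Under the conditions of part 1 of Theorem 1,*
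$$E\big[\{u^\top(\hat\beta-\beta)\}^2\mathbf 1\{\epsilon\in\mathcal E\}\big]\le C\sqrt s\,\lambda^2\|u\|_{(s)}^2.$$
*Consequently, Theorem 2 holds for the debiased Lasso if (3.1) is replaced by $\|b\|_0=o\{(n/\log^2p)^{2/3}\}$.*

We do not know whether the ordinary Lasso reaches $n/\log^2p$.

## 4 Minimax length of confidence intervals

Let the rows of $\mathbf X$ be i.i.d. $N(0,\mathbf\Sigma)$. Let $\Theta(s)$ consist of all $(b,\mathbf\Sigma,\sigma)$ such that $\|b\|_0\le s$, and $\sigma$ and the eigenvalues of $\mathbf\Sigma$ lie in $[M_0^{-1},M_0]$. Fix $\alpha\in(0,1/3]$. Call an interval $I=I(\mathbf X,Y)$ *$\delta$-honest* if, at every point of $\Theta(s)$,
$$\#\big\{\xi:\ \mathbb P(\beta_1\in I\mid\xi)<1-\alpha\big\}\le\delta\,2^p.$$
Let $L^*(s,\delta)$ be the infimum, over $\delta$-honest intervals, of the largest expected length over $\Theta(s)$ and $\xi$.

**Theorem 3.** *Suppose $s\log p=o(n)$ and $p\ge\max(n,s^{2+\nu})$ for a fixed $\nu>0$. For all large $n$, uniformly in $0<\delta\le1/32$,*
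$$L^*(s,\delta)\asymp\frac1{\sqrt n}+\frac{\log p}{n}\sqrt{s\min\{s,\log(1/\delta)\}}.\tag{4.1}$$
*The upper bound is attained by an interval centered at $\tilde\beta_1$, and does not need $p\ge s^{2+\nu}$.*

Three cases are of interest.

- If $\delta<2^{-s}$, no sign pattern may be exceptional, and (4.1) is the rate of Cai and Guo (2017).
- If $\delta$ is fixed, root-$n$ length is possible if and only if $s=O(n/\log^2p)$.
- If $\sqrt n/\log p\ll s\ll n/\log^2p$ and $K$ is a large constant, the smallest exceptional fraction for intervals of length $K/\sqrt n$ satisfies $\log(1/\delta)\asymp n/(s\log^2p)$.

## 5 Technical Details

### 5.1 Concentration inequalities

For a vector $x$, let $x^{(j)}$ be $x$ with its $j$th sign reversed. For $f:\{-1,1\}^p\to\mathbb R$, put $|\nabla f|^2(\xi)=\sum_j\{f(\xi)-f(\xi^{(j)})\}^2$. We use three standard facts. The first two are Theorems 3.1, 5.3, 3.20 and 5.6 of Boucheron, Lugosi and Massart (2013). The third follows from Theorem 3.5 of Pinelis (1994).

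**(F1)** $\operatorname{Var}f(\xi)\le E|\nabla f|^2/4$. If $|\nabla f|\le L$ everywhere, then $\mathbb P(|f-Ef|>tL)\le2e^{-t^2}$.

**(F2)** If $g$ is $L$-Lipschitz on $\mathbb R^n$, then $\operatorname{Var}g(\epsilon)\le\sigma^2L^2$ and $\mathbb P(|g-Eg|>t\sigma L)\le2e^{-t^2/2}$.

**(F3)** For fixed Euclidean vectors $x_j$, $\mathbb P(\|\sum_j\xi_jx_j\|\ge t)\le2\exp\{-t^2/(2\sum_j\|x_j\|^2)\}$.

**Lemma 1.** *Suppose Assumption 3 holds and $\log p=o(n)$. With probability tending to one, Assumption 1 holds with $M=2M_0$ and $m=\lfloor cn/\log p\rfloor$. For each unit vector $a$ and all large $n$, with probability at least $1-p^{-2}$, problem (2.5) is feasible and*
$$c\le n^{-1}\|\hat v\|^2\le a^\top\mathbf\Sigma^{-1}a+C\sqrt{\log p/n}.$$

*Proof of Lemma 1.* By Remark 5.40 of Vershynin (2010), a given $m\times m$ principal submatrix of $\mathbf G-\mathbf\Sigma$ has norm at most $1/(2M_0)$ with probability at least $1-2e^{-c'n}$. A union bound over at most $p^m$ submatrices gives the first claim.

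For fixed $x,y$ of bounded norm, Bernstein's inequality gives $|x^\top(\mathbf G-\mathbf\Sigma)y|\le C\sqrt{\log p/n}$ with probability at least $1-p^{-4}$. Put $\omega=\mathbf\Sigma^{-1}a$, and apply this to the pairs $(e_l,\omega)$ for $l\le p$, $(a,\omega)$, $(\omega,\omega)$ and $(a,a)$. Then $v=\mathbf X\omega/(a^\top\mathbf G\omega)$ is feasible and satisfies the upper bound. Every feasible $v$ has $\|v\|\ge n/\|\mathbf Xa\|\ge c\sqrt n$. $\square$

### 5.2 Technical details in Section 3

Lemmas 2–4 are deterministic, and Assumption 1 is in force. Let $\psi=\mathbf X^\top(Y-\mathbf X\hat\beta)/n$. The optimality conditions state that $\psi_l\in\partial\rho(\hat\beta_l)$, so
$$|\psi_l|\le2\lambda,\qquad \psi_l\hat\beta_l\ge\lambda|\hat\beta_l|.\tag{5.1}$$
The next lemma is a version of the usual sparsity bound (see Bickel, Ritov and Tsybakov (2009)). It holds for the Lasso as well.

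**Lemma 2.** *Suppose $\mathbf X^\top Y/n=\mathbf G\beta^\circ+w+w'$, where $\|\beta^\circ\|_0\le s$ and $\|w\|_\infty\le\lambda/2$. Put $q=s+\|w'\|^2/\lambda^2$, and let $k$ be an integer with $1024M^2q\le k\le m$. Then $\hat\beta$ is unique, $\|\hat\beta\|_0\le k/3$, and both $\|\hat\beta-\beta^\circ\|$ and $\|\hat\beta-\beta^\circ\|_{\mathbf G}$ are at most $\lambda\sqrt k$.*

*Proof of Lemma 2.* A minimizer exists by coercivity. Put $h=\hat\beta-\beta^\circ$, so that $\mathbf Gh=w+w'-\psi$. By (5.1), $h^\top\psi\ge\lambda\|h\|_1-3\lambda\sqrt s\|h\|$. Therefore
$$\|h\|_{\mathbf G}^2+\frac\lambda2\|h\|_1\le4\lambda\sqrt q\,\|h\|.\tag{5.2}$$
Split $h$ into blocks of $m$ entries, in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|h\|_1/\sqrt m$. Applying Assumption 1 to each block and then using (5.2), we obtain
$$\|h\|\le\sqrt M\|h\|_{\mathbf G}+\frac{2M\|h\|_1}{\sqrt m}\le\sqrt M\|h\|_{\mathbf G}+\frac12\|h\|.$$
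By (5.2) again, $\|h\|_{\mathbf G}\le8\lambda\sqrt{Mq}$ and $\|h\|\le16M\lambda\sqrt q$.

Let $J$ be a subset of the support of $\hat\beta$ of size $\min(\|\hat\beta\|_0,m)$. Then
$$\lambda\sqrt{|J|}\le\|\psi_J\|\le\frac\lambda2\sqrt{|J|}+\|w'\|+\sqrt M\|h\|_{\mathbf G}.$$
This gives $|J|\le324M^2q\le k/3<m$, and hence $\|\hat\beta\|_0\le k/3$. Two minimizers have the same fitted values, and their difference is $m$-sparse, so they coincide. $\square$

Suppose two responses $Y,Y'$ have minimizers $\hat\beta,\hat\beta'$ with at most $k/3$ nonzero entries each, where $k\le m$. Monotonicity of $\partial\rho$ gives $\|\hat\beta-\hat\beta'\|_{\mathbf G}\le\|Y-Y'\|/\sqrt n$. Thus
$$|u^\top(\hat\beta-\hat\beta')|\le\sqrt{M/n}\,\|u\|_{(k)}\|Y-Y'\|.\tag{5.3}$$

Put $\mathbf B=\mathbf G-\mathbf I$. By the Cauchy–Schwarz inequality,
$$\|\mathbf Bx\|_{(k)}\le2M\|x\|\qquad\text{if }\|x\|_0\le k\le m.\tag{5.4}$$

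**Lemma 3.** *Let $3\le k\le m$. Let $\mathbf D$ be diagonal with entries in $[0,1]$, at most $k/3$ of them nonzero. Then $\mathbf Q=(\mathbf I+\mathbf{DB})^{-1}$ exists, and for all $u$ and $j$,*
$$\|\mathbf Q^\top u\|_{(k)}\le3M^2\|u\|_{(k)},\qquad\|\mathbf Qe_j\|_0\le k,\qquad\|\mathbf{BQ}e_j\|_{(k)}\le6M^3.$$

*Proof of Lemma 3.* Suppose $(\mathbf I+\mathbf{BD})x=u$, that is, $(\mathbf I-\mathbf D)x+\mathbf{GD}x=u$. Taking the inner product with $\mathbf Dx$ gives $\|\mathbf Dx\|\le M\|u\|_{(k)}$. Since $x=u-\mathbf{BD}x$, (5.4) gives $\|x\|_{(k)}\le3M^2\|u\|_{(k)}$. This proves invertibility and the first bound.

The vector $y=\mathbf Qe_j$ satisfies $y=e_j-\mathbf{DB}y$, so it is $k$-sparse. Also $\|y\|^2=(\mathbf Q^\top y)_j\le3M^2\|y\|$. The last bound now follows from (5.4). $\square$

The following lemma is the main step. As in Bellec and Zhang (2023), we differentiate the optimality conditions. The difficulty here is that a sign flip is not a small perturbation, and that each flip follows a different path.

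**Lemma 4.** *Fix $\epsilon$, and write $h(\beta)=\hat\beta-\beta$ for the error when $Y=\mathbf X\beta+\epsilon$. Let $3\le k\le m$, and fix $\beta$ with $\sum_j\min(\beta_j^2/\lambda^2,1)\le k$. Suppose that, at every point of the $p$ segments joining $\beta$ to $\beta^{(j)}$, the minimizer in (2.2) is unique and has at most $k/3$ nonzero entries. Then, for every $u$,*
$$\sum_{j=1}^p\big[u^\top\{h(\beta^{(j)})-h(\beta)\}\big]^2\le C\lambda^2\|u\|_{(k)}^2.$$

*Proof of Lemma 4.* By rescaling, assume $\lambda=1$. We proceed in four steps.

*Step 1: derivatives along a segment.* With $z=\hat\beta+\psi$, the optimality conditions are equivalent to
$$\hat\beta=\eta(z),\qquad z+\mathbf B\eta(z)=\mathbf G\beta+\mathbf X^\top\epsilon/n.$$
The left side of the second equation is $C^1$ in $z$. Its derivative is $\mathbf I+\mathbf{BD}$, where $\mathbf D=\operatorname{diag}\{\eta'(z)\}$. The diagonal of $\mathbf D$ has the same support as $\hat\beta$, so Lemma 3 applies on the segments. By the inverse function theorem and uniqueness, $z$ is $C^1$ along each segment.

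On the $j$th segment, let a dot denote the derivative in $\beta_j$. Then $\dot h+e_j=\mathbf D\dot z$, and
$$\dot z=e_j-\mathbf B\dot h,\qquad \dot h=-(1-D_{jj})\mathbf Qe_j.\tag{5.5}$$

*Step 2: only a short part of each segment matters.* If $|z_j|\ge3$, then $D_{jj}=1$, so $\dot h=0$ and $\dot z=e_j$. If $|z_j|<3$, then $D_{jj}<1$. Since $\mathbf G\dot h=-(\mathbf I-\mathbf D)\dot z$ and $\dot h$ is $k$-sparse,
$$M^{-1}\dot h_j^2\le\dot h^\top\mathbf G\dot h=(e_j-\mathbf D\dot z)^\top(\mathbf I-\mathbf D)\dot z\le(1-D_{jj})\dot z_j.$$
Hence $\dot z_j\ge\dot h_j^2/M$. If $\dot z_j\le1/2$, then $|\dot h_j|=|D_{jj}\dot z_j-1|\ge1/2$. In all cases, therefore, $\dot z_j\ge1/(4M)$.

It follows that the part of the $j$th segment where $|z_j|<3$ is an interval of length $\ell_j\le\min(2|\beta_j|,24M)$. In particular,
$$\max_j\ell_j\le C,\qquad\sum_j\ell_j^2\le Ck.\tag{5.6}$$
On either side of this interval, both $h$ and $\mathbf D$ are constant. Parametrize its closure linearly by $t\in[0,1]$, starting from the end nearer to $\beta$. If the interval is empty, use the constant path at $\beta$. Let $\mathbf D^j(t)$ be the value of $\mathbf D$ on this path. Then $\mathbf D^j(0)=\mathbf D^0$ for every $j$, where $\mathbf D^0$ is the value at $\beta$.

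Define
$$y_j(t)=\{\mathbf I+\mathbf D^j(t)\mathbf B\}^{-1}e_j,\qquad \Gamma(t)=\sup_{\|u\|_{(k)}\le1}\Big[\sum_j\ell_j^2\{u^\top y_j(t)\}^2\Big]^{1/2}.$$
The function $\Gamma$ is continuous. By (5.5),
$$|u^\top\{h(\beta^{(j)})-h(\beta)\}|\le\ell_j\int_0^1|u^\top y_j(t)|\,dt.$$
By Minkowski's inequality, it suffices to prove that $\Gamma\le C$ on $[0,1]$.

*Step 3: the change in $\mathbf D$.* Put $d_{lj}(t)=|D^j_{ll}(t)-D^0_{ll}|$. Since $\eta'$ is $1/2$-Lipschitz,
$$d_{lj}(t)\le\frac{\ell_j}2\int_0^t|\dot z_l|\,dr,\tag{5.7}$$
where $\dot z$ is evaluated at position $r$ on the $j$th path.

For fixed $j$ and $t$, at most $k$ of the $d_{lj}(t)$ are nonzero. By (5.5) and Lemma 3, $\|\dot z\|_{(k)}\le1+6M^3$. Thus $\sum_ld_{lj}(t)^2\le C\ell_j^2$, and (5.6) gives
$$\sum_{l,j}d_{lj}(t)^2\le Ck.\tag{5.8}$$

Now fix $l$. For $j\ne l$, (5.5) gives $|\dot z_l|\le|(\mathbf Be_l)^\top y_j(r)|$. The vector $\mathbf Be_l$ does not depend on $j$, and $\|\mathbf Be_l\|_{(k)}\le2M$. Using (5.7), Minkowski's inequality and $d_{ll}\le1$, we obtain
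$$\max_l\Big\{\sum_jd_{lj}(t)^2\Big\}^{1/2}\le1+M\int_0^t\Gamma(r)\,dr.\tag{5.9}$$

*Step 4: closing the inequality.* Let $\|u\|_{(k)}\le1$ and $x=(\mathbf I+\mathbf{BD}^0)^{-1}u$. By Lemma 3, $\|x\|_{(k)}\le3M^2$. The definition of $y_j(t)$ gives
$$u^\top y_j(t)=x_j-x^\top\{\mathbf D^j(t)-\mathbf D^0\}\mathbf By_j(t).$$
The diagonal matrix in braces has at most $k$ nonzero entries, and $\|\mathbf By_j(t)\|_{(k)}\le6M^3$. By the Cauchy–Schwarz inequality,
$$\{u^\top y_j(t)\}^2\le2x_j^2+C\sum_lx_l^2d_{lj}(t)^2.$$
Multiply by $\ell_j^2$ and sum over $j$. With $\pi_l=\ell_l^2+\sum_jd_{lj}(t)^2$, this yields
$$\sum_j\ell_j^2\{u^\top y_j(t)\}^2\le C\sum_lx_l^2\pi_l\le C\|x\|_{(k)}^2\Big(\max_l\pi_l+\frac1k\sum_l\pi_l\Big).$$
The last inequality holds because every entry outside the $k$ largest satisfies $x_l^2\le\|x\|_{(k)}^2/k$. By (5.6), (5.8) and (5.9),
$$\Gamma(t)\le C+C\int_0^t\Gamma(r)\,dr.$$
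Grönwall's inequality completes the proof. $\square$

*Proof of Theorem 1.* The set $\mathcal E$ is closed, convex and symmetric. The Euclidean projection $\Pi$ onto it is therefore odd and $1$-Lipschitz. Let $F(\xi,\epsilon)$ be the value of $u^\top(\hat\beta-\beta)$ when $\beta=\xi\circ b$ and the response is $\mathbf X\beta+\Pi\epsilon$. It agrees with the quantity of interest when $\epsilon\in\mathcal E$. Wherever the minimizer is unique,
$$F(-\xi,-\epsilon)=-F(\xi,\epsilon).\tag{5.10}$$

*Part 1.* Take $k=\lceil1024M^2s\rceil$. Lemma 2 applies with $w=\mathbf X^\top\Pi\epsilon/n$ and $w'=0$ to every coefficient vector supported in the support of $b$. This gives the prediction bound and verifies the conditions of Lemma 4. Hence $|\nabla F(\cdot,\epsilon)|\le C\lambda\|u\|_{(s)}$ everywhere, and (F1) controls $F-g(\epsilon)$, where $g(\epsilon)=E_\xi F(\xi,\epsilon)$.

By (5.10), $g$ is odd, so $Eg=0$. By (5.3), it is Lipschitz with constant $\sqrt{M/n}\|u\|_{(k)}$. Since $\sigma\sqrt{M/n}\le\lambda$, (F2) controls $g$ on the same scale. Adding the two tail bounds proves part 1.

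*Part 2.* Write $\beta=\beta^\circ+\beta'$, where $\beta^\circ$ keeps the strong signals $\{j:b_j>\lambda\}$ and $\beta'$ keeps the weak ones. Then $\|\beta^\circ\|_0\le s$ and $\|\beta'\|^2\le s\lambda^2$.

Write $\mathbf G=\mathbf G_1+\mathbf G_2$, where $\mathbf G_2$ keeps the entries of absolute value greater than $M/\sqrt m$. Since $\|\mathbf Ge_j\|_{(m)}\le M$, each column of $\mathbf G_2$ has fewer than $m$ nonzero entries and has norm at most $M$. Define
$$k(\xi)=\Big\lceil1024M^2\big\{s+(\|\mathbf G_2\beta'\|/\lambda+2M)^2\big\}\Big\rceil.$$
We have $E\|\mathbf G_2\beta'\|^2\le M^2s\lambda^2$, so $Ek(\xi)\le Cs$.

Call $\xi$ *good* if $\|\mathbf G_1\beta'\|_\infty\le\lambda/8$ and $k(\xi)\le m$. The good set is symmetric under $\xi\mapsto-\xi$. Apply (F3) to $\mathbf G_2\beta'$ and to each coordinate of $\mathbf G_1\beta'$. When $m\ge Cs\log p$ with $C$ large, this gives
$$\mathbb P(\xi\text{ is not good})\le(2p+2)e^{-cm/s}\le p^{-4}.$$
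Let $\mathcal F$ be the event that $\xi$ is good and $\epsilon\in\mathcal E$.

Fix a good $\xi$ and move along the $j$th segment. If $j$ is strong, only $\beta^\circ$ changes. If $j$ is weak, $\mathbf G_1\beta'$ changes by at most $2M\lambda/\sqrt m\le\lambda/8$ in supremum norm, and $\mathbf G_2\beta'$ changes by at most $2M\lambda$ in Euclidean norm. Thus Lemma 2 applies on all the segments, with
$$w=\mathbf X^\top\Pi\epsilon/n+\mathbf G_1\beta',\qquad w'=\mathbf G_2\beta',\qquad k=k(\xi).$$
For good $\xi$, Lemmas 4 and 2 give, respectively,
$$|\nabla F|^2\le C\lambda^2\frac{k(\xi)}s\|u\|_{(s)}^2,\qquad |F|\le2\lambda\sqrt m\,\|u\|\le2p\lambda\|u\|_\infty.$$

Let $\bar F=F$ for good $\xi$ and $\bar F=0$ otherwise. Edges of the cube with exactly one good endpoint contribute at most $p\cdot2p^{-4}\cdot4p^2\lambda^2\|u\|_\infty^2$ to $E_\xi|\nabla\bar F|^2$. By (F1), $\operatorname{Var}_\xi\bar F\le C\lambda^2\|u\|_{(s)}^2$ for every $\epsilon$.

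The function $E_\xi\bar F$ is odd in $\epsilon$. By (5.3) and $Ek(\xi)\le Cs$, its Lipschitz constant is at most $C\|u\|_{(s)}/\sqrt n$. Now (F2) gives $E\bar F^2\le C\lambda^2\|u\|_{(s)}^2$, which is the first bound.

Finally, on $\mathcal F$ we have $\|\hat\beta-\beta\|_{\mathbf G}^2\le2\lambda^2k(\xi)+2\|\beta'\|_{\mathbf G}^2$, and $E\|\beta'\|_{\mathbf G}^2\le Ms\lambda^2$. This gives the second bound. $\square$

*Proof of Theorem 2.* Take $s=1+\lceil\sum_j\min(b_j^2/\lambda^2,1)\rceil$. By (3.1) and $\log^2p=o(n)$, we have $s=o(n/\log^2p)$. On the event of Lemma 1, part 2 of Theorem 1 therefore applies conditionally on $\mathbf X$. For any direction $v$ depending only on $\mathbf X$, it gives
$$\frac{n|R(v)|}{\sigma\|v\|}=O_p\big\{\kappa(v)\sqrt{s\log p}\big\},\qquad\kappa(v)=\frac{\sqrt n\,\|a-n^{-1}\mathbf X^\top v\|_\infty}{\|v\|}.\tag{5.11}$$
By Lemma 1, $\kappa(\hat v)\le C\sqrt{\log p/n}$, so the left side of (5.11) is $o_p(1)$ for $v=\hat v$. Also,
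$$\big|\hat\sigma-\|\epsilon\|/\sqrt n\big|\le\|\hat\beta-\beta\|_{\mathbf G}=O_p(\lambda\sqrt s)=o_p(\sigma).$$
By (2.4), $T(\hat v)=Z+o_p(1)$, where $Z=\hat v^\top\epsilon/(\sigma\|\hat v\|)$ is standard normal and independent of $\xi$.

Choose $r_n\to0$ with $\mathbb P(|T(\hat v)-Z|>r_n)\le r_n^2$, and let
$$\Xi_n=\{\xi:\mathbb P(|T(\hat v)-Z|>r_n\mid\xi)\le r_n\}.$$
By Markov's inequality, $|\Xi_n|/2^p\ge1-r_n$. For $\xi\in\Xi_n$, the conditional distribution function of $T(\hat v)$ is within $2r_n$ of $\Phi$. The bound on $\|\hat v\|$ is in Lemma 1. $\square$

*Proof of Corollary 1.* With probability tending to one, Lemma 1 holds for $a=e_1,\ldots,e_p$ simultaneously. Apply part 1 of Theorem 1 with $t=\sqrt{2\log p}$ to each of the $p$ bias terms. A union bound gives
$$\max_j\frac{n|R(\hat v_j)|}{\sigma\|\hat v_j\|}=O_p\Big(\sqrt{\frac{s\log^2p}{n}}\sqrt{\log p}\Big)=o_p(\sqrt{\log p}).$$
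Fix $\tau'\in(2,\tau)$. By the Gaussian tail bound and $\hat\sigma/\sigma\to1$, we have $n|\tilde\beta_j-\beta_j|\le\hat\sigma\|\hat v_j\|\sqrt{\tau'\log p}$ for all $j$, with probability tending to one. The claim follows because $\|\hat v_j\|\asymp\sqrt n$ uniformly in $j$. $\square$

*Proof of Corollary 2.* Write $Y=\mathbf W(\xi\circ\beta)+\epsilon$. This is model (2.1) with design $\mathbf W$ and magnitudes $|\beta_j|$. Since $\rho$ is even, $T(X_j)$ equals $\xi_j$ times the statistic computed from $(\mathbf W,Y)$ with direction $W_j$. For that statistic, part 1 of Theorem 1 gives (5.11) with $\kappa(W_j)\le\mu$, and also $\hat\sigma/\sigma\to1$. Thus $T(X_j)=\xi_jW_j^\top\epsilon/(\sigma\sqrt n)+o_p(1)$. $\square$

*Proof of Proposition 1.* Define $F$ and $k$ as in the proof of part 1 of Theorem 1, now for the Lasso. Suppose $\xi$ and $\xi'$ differ at $d$ coordinates of the support of $b$. Let $h,h'$ be the corresponding errors and $\psi,\psi'$ the subgradients, for the same $\epsilon$. Then $h-h'$ is $k$-sparse and $\mathbf G(h-h')=\psi'-\psi$.

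At each coordinate where the two coefficient vectors agree, monotonicity gives $(h_l-h_l')(\psi_l-\psi_l')\ge0$. Hence $M^{-1}\|h-h'\|^2\le2\lambda\sqrt d\|h-h'\|$, and
$$|F(\xi,\epsilon)-F(\xi',\epsilon)|^2\le Cd\lambda^2\|u\|_{(s)}^2.$$

The function $f=E_\epsilon F$ is odd and depends on at most $s$ signs. Let $H(\xi)$ be the Hamming distance from $\xi$ to $\{f\le0\}$. Then $\mathbb P(H=0)\ge1/2$, and $\operatorname{Var}H\le s/4$ by (F1). Thus $EH\le\sqrt{s/2}$, and
$$Ef^2=2Ef_+^2\le C\lambda^2\|u\|_{(s)}^2EH\le C\sqrt s\,\lambda^2\|u\|_{(s)}^2.$$
By (5.3) and (F2), $\operatorname{Var}_\epsilon F\le C\lambda^2\|u\|_{(s)}^2$. This proves the inequality. The standardized bias in (5.11) becomes $O_p(s^{3/4}\log p/\sqrt n)$ for $v=\hat v$. Lemma 2 gives the prediction bound, and the rest of the proof of Theorem 2 is unchanged. $\square$

### 5.3 Technical details in Section 4

*Proof of Theorem 3.* We prove the upper bound first, and then the two terms of the lower bound.

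*Step 1: upper bound.* Take $\lambda=8M_0\sqrt{2M_0\log p/n}$. Put $\delta'=\max(\delta,2^{-s-1})$, and define $t$ by $4e^{-t^2}=\alpha\delta'/2$. Then $t^2\le C\min\{s,\log(1/\delta)\}$.

Let $\mathcal H$ be the event that the conclusions of Lemma 1 hold for $a=e_1$, that $\epsilon\in\mathcal E$, and that $|\hat v_1^\top\epsilon|/n\le C/\sqrt n$. This event does not involve $\xi$. Its probability is at least $1-\alpha/2$ for large $C$ and $n$. By part 1 of Theorem 1,
$$\mathbb P\big(|R(\hat v_1)|>Ct\sqrt s\,\log p/n,\ \mathcal H\big)\le\alpha\delta'/2.$$
By Markov's inequality, the corresponding conditional probability given $\xi$ exceeds $\alpha/2$ for at most a fraction $\delta'$ of the sign patterns. It depends on at most $s$ signs, so if $\delta'=2^{-s-1}$, there are no such patterns. Hence $\tilde\beta_1\pm C(n^{-1/2}+t\sqrt s\log p/n)$ is $\delta$-honest.

*Step 2: the parametric term.* Let $I$ be any $\delta$-honest interval. Since $\delta<1/2$, it has coverage at least $1-\alpha$ whenever $\beta$ is a multiple of $e_1$. Take $\mathbf\Sigma=\mathbf I$ and $\sigma=1$, and compare $\beta=0$ with $\beta=e_1/(4\sqrt n)$. By Pinsker's inequality, the total variation distance is at most $1/8$. Under $\beta=0$, the interval therefore contains both $0$ and $1/(4\sqrt n)$ with probability at least $1-2\alpha-1/8\ge5/24$. Thus $L^*(s,\delta)\ge c/\sqrt n$.

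*Step 3: a family with $\beta_1=0$.* We adapt the covariance construction of Ren et al. (2015) and Cai and Guo (2017), keeping $\mathbf\Sigma$ free of the signs. Put $\gamma^2=c_1\log p/n$, where $0<16c_1<\nu/(2+\nu)$. Then $s\gamma^2\to0$.

For an $s$-subset $S$ of $\{2,\ldots,p\}$, generate one observation $(x,y)$ by
$$x_1=\gamma\sum_{j\in S}x_j+\sqrt{1-s\gamma^2}\,\zeta_1,\qquad y=\gamma\sum_{j\in S}\xi_jx_j+\sqrt{1-s\gamma^2}\,\zeta_2,$$
where $x_2,\ldots,x_p,\zeta_1,\zeta_2$ are independent standard normal variables. The parameters $(b,\mathbf\Sigma,\sigma)$ depend only on $S$, and they belong to $\Theta(s)$ for large $n$. We have $\beta_1=0$ and $\operatorname{Cov}(x_1,y)=\gamma^2N$, where $N=\sum_{j\in S}\xi_j$.

Let $S$ be uniform and independent of $\xi$. Call $(S,\xi)$ *bad* if the coverage of $I$ under this model is less than $1-\alpha$. By honesty, $\mathbb P(\text{bad})\le\delta$.

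Put $L=\min\{s,\lfloor\log_{32}(1/\delta)\rfloor\}\ge1$. Partition $S$ into $L$ blocks, each of size at least $s/(2L)$. By the Paley–Zygmund inequality and symmetry, a sum of $r$ independent signs is at least $\sqrt r/2$ with probability at least $3/32$. Therefore
$$\mathbb P\big(|N|\ge\sqrt{sL/8}\big)\ge2(3/32)^L\ge6\delta.$$
Hence there is a value $d$ with $|d|\ge\sqrt{sL/8}$ and $\mathbb P(\text{bad}\mid N=d)\le1/6$.

Let $P_1$ be the law of the data, mixed over $(S,\xi)$ conditionally on $N=d$. Under this conditioning $S$ remains uniform, and
$$P_1(0\in I)\ge\tfrac56(1-\alpha).\tag{5.12}$$

*Step 4: comparison with a one-sparse model.* Put $\vartheta=\gamma^2d=o(1)$. Let $P_0$ be the law of the data when $\mathbf\Sigma=\mathbf I$, $\beta=\vartheta e_1$ and $\sigma^2=1-\vartheta^2$. By Step 2, $P_0(\vartheta\in I)\ge1-\alpha$.

Under $P_0$ and under every component of $P_1$, the vector $x_{-1}$ is standard normal, and $(x_1,y)$ has covariance
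$$\mathbf V=\begin{pmatrix}1&\vartheta\\ \vartheta&1\end{pmatrix}.$$
After whitening $(x_1,y)$, the cross-covariance between these two blocks is zero under $P_0$. Under the component $(S,\xi)$ it is $\mathbf K=\gamma(1_S,\ \xi\circ1_S)\mathbf V^{-1/2}$, whose norm tends to zero.

Let $\phi_{\mathbf A}$ denote the $N(0,\mathbf A)$ density. For symmetric $\mathbf E,\mathbf E'$ of norm less than one, Gaussian integration gives
$$\int\frac{\phi_{\mathbf I+\mathbf E}\,\phi_{\mathbf I+\mathbf E'}}{\phi_{\mathbf I}}=\det(\mathbf I-\mathbf{EE}')^{-1/2}.$$
Let $\mathbf K'$ be an independent copy of $\mathbf K$, with support $S'$. Applying this identity to the off-diagonal block matrices formed from $\mathbf K$ and $\mathbf K'$, we get
$$1+\chi^2(P_1,P_0)=E\det(\mathbf I_2-\mathbf K^\top\mathbf K')^{-n}.$$

With $H=|S\cap S'|$, we have $\|\mathbf K^\top\mathbf K'\|\le4\gamma^2H\le1/2$ for large $n$. Consequently,
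$$1+\chi^2(P_1,P_0)\le E(1-4\gamma^2H)^{-2n}\le Ep^{16c_1H}\le\exp\Big(\frac{s^2p^{16c_1}}{p-1}\Big)\to1.$$
The third inequality follows from the binomial expansion and $E\binom Hi\le\{s^2/(p-1)\}^i/i!$. The limit follows from $s^2\le p^{2/(2+\nu)}$ and the choice of $c_1$.

Thus the total variation distance between $P_0$ and $P_1$ tends to zero, uniformly in $d$. By (5.12),
$$P_0(0\in I,\ \vartheta\in I)\ge\tfrac56(1-\alpha)-\alpha-o(1)\ge\tfrac29-o(1).$$
For large $n$, the expected length of $I$ under $P_0$ is therefore at least
$$\frac{|\vartheta|}5\ge c\,\frac{\log p}n\sqrt{s\min\{s,\log(1/\delta)\}}.$$
Together with Steps 1 and 2, this proves (4.1). $\square$
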